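# One harvest: Inferring the genealogy of a changing cell population from aggregate counts

Claude

*Autonomous unpublished manuscript*

## Abstract

A culture that has been harvested and counted appears to have lost its history. We show that the variation between replicate cultures retains it. Cells divide, die and switch among observable types at unknown rates that may change with time. Detection probabilities and the distribution of founders are also unknown. Suppose the rates are piecewise analytic and switching connects two or more dividing types. For broad classes of seeding, we prove that the joint distribution of type counts at a single time determines the distribution of the whole genealogy of the counted cells, up to a change of clock. This includes the number of successful founders, the composition of their clones, and the order of divisions and switches. No reference channel, founder calibration, time course or lineage label is used. For piecewise constant rates with known detection, the same data separate division, death and switching in every phase. For constant rates we give an estimator with error of order $n^{-1/2}$ from $n$ cultures, whatever the distribution of founder number.

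## 1. What can one harvest remember?

Picture two experiments that start from cells of type A. Types A and B divide at the same rate, and A can switch to B. In the first experiment most switching happens early. In the second it happens late, with the same integrated rate. The expected final counts are identical. Early switches produce larger B clones, so the first experiment is more variable. But uneven seeding, contaminating B founders and cell death also create variability. Can the final counts distinguish these histories?

Luria and Delbrück used variation between cultures to decide when resistance arises [1]. Later work fits branching models to sorted cultures, barcoded time courses and clonal snapshots [2–4]. Other work establishes limits. A snapshot of cell-state frequencies confounds transitions with growth [5], and different mechanisms can share their long-time clone statistics [6]. Even a timed genealogy of the survivors cannot separate time-varying birth from death [7]. Identifiability has been proved from such trees for piecewise constant single-type models [8] and for generic constant-rate multitype pure-birth models [9].

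Wang's Pachinko framework asks what can be learned when neither the tree nor the founders are observed [10]. It recovers the outcome law of one founder from aggregate counts, using a reference channel and a calibrated mean founder number. Its motivating problem is to distinguish a change in what cells become from changes in growth, death and detection. Its identities describe final outcomes and do not recover the events that produced them.

We recover the distribution of those events in the standard model of division, death and switching. Switching leaves a singularity in the generating function of the counts, and this singularity can be separated from the effects of seeding.

## 2. From founder outcomes to a model of the culture

Measure time backward, so that harvest occurs at $t=0$ and seeding at $t=T$. There are $d$ observable types, and cells act independently. A cell of type $i$ divides into two cells of its own type at rate $b_i(t)$, dies at rate $\delta_i(t)$, and switches to type $j\ne i$ at rate $q_{ij}(t)$.

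Types in a set $\mathcal D$ are *dividing*, with $b_i(t)>0$. The remaining types, in a possibly empty set $\mathcal N$, are *terminal*: they may die but neither divide nor switch.

At harvest, each type-$i$ cell is counted independently with probability $\rho_i\in(0,1]$. We observe only the resulting count vector $Y$. The vector $F$ of founder counts is random and unobserved.

We make four assumptions.

- **(A1)** There is a finite partition of $[0,T]$ such that, on each piece, every rate extends analytically to a neighbourhood of the closed piece. Jumps between pieces are allowed.
- **(A2)** There are at least two dividing types. At each time, the undirected graph on $\mathcal D$ joining $i$ and $j$ when $q_{ij}+q_{ji}>0$ is connected.
- **(A3)** Each dividing type is present with positive probability at every time after seeding.
- **(A4)** The seeding is *admissible*. Appendix A defines this class, which contains the designs in Table 1.

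Positivity of $b_i$ and (A2) also apply to one-sided limits. Switching may be irreversible, and all founders may have the same type.

**Table 1.** Seeding designs. None of the distributions needs to be known.

| Design | Description |
|---|---|
| Independent founders | The total number has any distribution. Given that number, founder types are independent with a common law $\pi$. |
| Mixed Poisson | Given a random intensity vector $H$ with any distribution, the $F_i$ are independent Poisson variables with means $H_i$. |
| Arbitrary seeding, after a delay | $F$ has any joint law, and $b_i\ge b>0$, $\delta_i\ge\delta>0$ on $\mathcal D$. The population present $\log(b/\delta)/(b-\delta)$ time units later is treated as the seeding. |

Call an admissible seeding *anchored* if it has independent founders or if $F$ has finite exponential moments of every order. Mixed Poisson seeding with bounded intensity is an example of the latter.

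## 3. The history we want to recover

Call a cell *successful* if it is counted or has a counted descendant. The *genealogy* is the forest of lineages ancestral to the counted cells, with their types and the times of their branchings and switches. Its roots are the successful founders, whose count vector we denote by $\hat F$.

Let $p_i(t)>0$ be the probability that a type-$i$ cell alive at time $t$ is successful. A division appears in the genealogy when both daughters succeed, and a switch appears when the switched cell succeeds. By the branching property, the genealogy is therefore a pure-birth process with switching. It starts from $\hat F$ and has rates

$$
\hat b_i=b_ip_i,\qquad \hat q_{ij}=q_{ij}\,p_j/p_i. \tag{1}
$$

This is the multitype form of the classical reconstructed process [11]. For one type, $\hat b$ is the pulled speciation rate of [7].

One ambiguity is unavoidable. Doubling every rate during an interval and halving its length leaves $Y$ unchanged. More generally, the counts cannot detect a *change of clock*: a continuous, piecewise analytic map $\sigma$ with $\sigma(0)=0$ and $\dot\sigma>0$.

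## 4. Recovering the genealogy without tracing it

Primes denote a second model, and dots denote time derivatives. Identities between rates hold away from the finitely many breakpoints.

**Theorem 1 (Counts determine the law of the genealogy).** *Suppose two models with the same dividing and terminal types satisfy (A1)–(A4) and give $Y$ the same distribution.*

*(i) There is a change of clock $\sigma$, defined until at least one of the two seeding times is reached, such that for all $i$ and $j\neq i$,*

$$
\hat b_i(t)=\dot\sigma(t)\,\hat b_i'(\sigma(t)),\qquad
\hat q_{ij}(t)=\dot\sigma(t)\,\hat q_{ij}'(\sigma(t)). \tag{2}
$$

*(ii) If both seedings are anchored, then $\sigma(T)=T'$, and $\hat F$ and $\hat F'$ have the same distribution.*

*Consequently, two anchored models have the same distribution of counts if and only if their genealogies have the same distribution after a change of clock.*

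Under anchored seeding, the counts thus determine the law of every genealogical feature that does not refer to absolute time. Examples are the partition of the harvest into clones, the number of independent origins of a fate, and the order in which a lineage passed through its types.

### 4.1 Why switching leaves a record

Write the generating function of the counts in variables $1-z_i$, and put $\eta_i=1/z_i$. After a rescaling, division and death act on $\eta$ by translation, which is analytic at $\eta=0$. A switch from $i$ to $j$ instead contributes a term $\eta_i^2/\eta_j$ to the dynamics.

The proof in Appendices B and C has three steps. First, with at least two dividing types, the unknown transformation relating two seedings must be analytic at the value corresponding to $\eta=0$. Second, a commutator calculation shows that the singular switching terms determine the suitably rescaled rates, and all their time derivatives, at harvest. Third, this identifies the most recent phase, which can be removed to expose the preceding one.

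The finiteness of the branching flow started from infinity is classical [12]. The strategy of determining all boundary derivatives and then removing analytic layers follows Kohn and Vogelius's treatment of the inverse conductivity problem [13].

### 4.2 Separating switching from growth, death and detection

Many experiments consist of successive constant conditions, such as an operation followed by a challenge. In that setting the original rates can be recovered too.

**Corollary 2 (Piecewise constant protocols).** *In Theorem 1(ii), suppose both models have piecewise constant rates, and each terminal type has a positive incoming switching rate in every phase. Then, with primed rates evaluated at $\sigma(t)$,*

$$
b_i\rho_i=\dot\sigma\,b_i'\rho_i',\qquad
q_{ij}\frac{\rho_j}{\rho_i}=\dot\sigma\,q_{ij}'\frac{\rho_j'}{\rho_i'},\qquad
a_i=\dot\sigma\,a_i', \tag{3}
$$

*where $a_i=b_i-\delta_i-\sum_{j\ne i}q_{ij}$ and $\dot\sigma$ is piecewise constant. If $\rho=\rho'$, all division, death and switching rates agree up to this change of clock, and $F$ and $F'$ have the same law. If the rates are constant and $T=T'$, then $\sigma(t)=t$.*

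With known detection, one harvest therefore determines the ordered list of phases and every product of a rate with its phase duration. Consecutive phases with proportional rates count as one phase.

With constant rates and known duration, two arms can be compared even when detection is unknown, provided it is the same in both. The factors $\rho_i$ cancel from (3), so the fold change in each division rate and each positive switching rate is identified. The trade-off between birth and detection in (3) is known in the single-type case [14].

## 5. Can the rates be estimated?

Theorem 1 uses analytic continuation, but an estimator need not. Consider constant rates, no terminal types, known $T$ and $\rho$, and independent founders. Put $\vartheta=(b,\delta,q,\pi)$. If $V$ is the counted progeny of one founder, define

$$
U^\vartheta(z)=1-\mathbb E_\vartheta\prod_j(1-z_j)^{V_j},\qquad
G(z)=\mathbb E\prod_j(1-z_j)^{Y_j}.
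$$

Then $G$ is an unknown function of $U^\vartheta$, so their gradients are parallel. Write $u\wedge v=(u_iv_j-u_jv_i)_{i<j}$, and let $G_n$ be the empirical version of $G$ from $n$ independent cultures. Choose

$$
\vartheta_n\in\operatorname*{arg\,min}_{\vartheta\in\mathcal P}
\int_{[1/4,\,3/4]^d}\bigl|\nabla G_n\wedge\nabla U^\vartheta\bigr|^2\,dz. \tag{4}
$$

**Theorem 3 (Estimation without a reference).** *Let $\mathcal P$ be a compact set of parameters satisfying (A2) and (A3) and containing the true value $\vartheta_0$. Suppose that $\pi$ is fixed throughout $\mathcal P$, or that the true $\pi$ has at least two positive entries. For every founder-number distribution not concentrated at zero, there is a constant $C$ such that*

$$
\mathbb E|\vartheta_n-\vartheta_0|^2\le C/n\qquad(n\ge1).
$$

The founder number need not have a finite mean. The constant depends on the true model and on $\mathcal P$, and may be large. Appendix D gives the proof.

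## 6. Why the remaining ambiguities are real

Death cannot be recovered when time variation is unrestricted. The pure-birth model with rates (1), seeding $\hat F$ and perfect detection satisfies our assumptions and produces the same counts. This is the ambiguity described in [7]. Founders lost before the process starts are also invisible, as shown in [10].

Without anchoring, part (i) cannot be strengthened to part (ii). The population at any intermediate time is itself an admissible seeding, so the earlier history can be absorbed into it.

Neither part of (A2) can simply be dropped. With one type, the population at an intermediate time consists of independent founders, so even anchored models can disagree about the genealogy. With two types and no switching, each type can be given its own clock, which changes the relative order of events.

## 7. What is established, and what remains

In this class of models, aggregate counts from one time determine the same genealogical distribution as lineage tracing of the counted cells, apart from its clock. To our knowledge, no earlier result recovers a time-varying multitype history from such counts with unknown seeding.

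**Table 2.** The closest earlier results.

| Earlier work | Observation and result | Difference here |
|---|---|---|
| Pachinko [10] | Counts, a reference and a calibration give an arbitrary founder outcome law. | Branching dynamics are assumed. Counts alone give the law of the genealogy. |
| Sorted-culture inference [2] | Cultures with known starting populations are used to estimate constant rates. | Seeding is unknown, and rates may vary with time. |
| Single-type phylogenetics [7,8] | Timed trees give the pulled rate and identify piecewise constant models. | There are several types, and no tree is observed. |
| Multitype pure birth [9] | Trees with unobserved types generically identify constant rates. | Types are observed but trees are not. Death and time variation are allowed. |

The results do not cover hidden types, switching coupled to division, interaction between cells, or rates that are merely smooth. We prove no stability estimate for the full time-varying class and make no claim about practical sample sizes.

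## Appendix A. Generating functions and admissible seeding

Products and quotients of vectors are coordinatewise. Let $1-v_i(t;z)$ be the generating function, evaluated at $1-z$, of the counted progeny of a type-$i$ cell alive at time $t$. The backward equation is

$$
\dot v_i=a_iv_i+\sum_{j\ne i}q_{ij}v_j-b_iv_i^2,\qquad v_i(0)=\rho_iz_i. \tag{A.1}
$$

Thus $p(t)=v(t;\mathbf 1)$ and

$$
G(z)=S(v(T;z)),\qquad S(v)=\mathbb E\prod_i(1-v_i)^{F_i}. \tag{A.2}
$$

Positive solutions of (A.1) stay positive and are bounded above by solutions of its linear part. They therefore exist on all of $[0,T]$. The flow is analytic in its initial value, and it preserves both $(0,1)^d$ and $\mathcal O=(0,\infty)^{\mathcal D}\times(0,1)^{\mathcal N}$.

We use the following positivity property.

**(P)** *Let $\dot J=M(t)J$ and $J(s)=I$, where $M$ is real and bounded and each off-diagonal entry $M_{ij}(t)$ is a positive multiple of $q_{ij}(t)$. Then $J_{ki}(t)\ge0$ for $t\ge s$. The inequality is strict exactly when the clone of a type-$k$ cell alive at $t$ can contain type $i$ at $s$.*

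To see this, remove the diagonal of $M$ by an integrating factor and expand $J$ in iterated integrals. All terms are nonnegative, and which terms vanish depends only on $q$. The mean matrix of the branching process is one such solution. The Jacobian of the flow is another.

**Definition.** A seeding is *admissible* if $S=L\circ K$ on $(0,1)^d$, where:

- $L$ is differentiable with nonvanishing derivative;
- $K$ is real analytic on $\mathcal O$;
- $\partial_iK>0$ on $\mathcal O$ if $\mathbb P(F_i>0)>0$, and $\partial_iK\equiv0$ otherwise.

By (P), the population at any time after an admissible seeding is again admissible.

For independent founders with total number $N$, take $K(v)=\pi\cdot v$ and $L(u)=\mathbb E(1-u)^N$. For mixed Poisson seeding, take $K(v)=1-\mathbb Ee^{-H\cdot v}$ and $L(u)=1-u$.

For the third design, let $\bar v$ be the largest coordinate of a solution in $\mathcal O$. While $\bar v\ge1$, equation (A.1) gives $\dot{\bar v}\le-\bar v(b\bar v-b+\delta)$ almost everywhere. Hence the flow maps $\mathcal O$ into $(0,1)^d$ within time

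$$
\int_1^\infty\frac{du}{u(bu-b+\delta)}=\frac{\log(b/\delta)}{b-\delta},
$$

read as $1/b$ when $b=\delta$. Composing $1-S$ with this flow gives the required $K$, by (P).

## Appendix B. Recovery of a reduced system

All indices in this appendix range over $\mathcal D$. Consider

$$
\dot x_i=\sum_j\kappa_{ij}(t)x_j-\lambda_i(t)x_i^2,\qquad 0\le t\le T. \tag{B.1}
$$

Let $\Phi_{s,t}$ be its flow from $s$ to $t$. For a function $K$ on the positive orthant, put $U_s=K\circ\Phi_{s,T}$. Call this system *regular* if:

- the coefficients are piecewise analytic, with $\lambda_i>0$ and $\kappa_{ij}\ge0$ for $i\ne j$;
- the off-diagonal entries of $\kappa$ satisfy (A2);
- $K$ is analytic, and each partial derivative is everywhere positive or identically zero;
- $\partial U_s/\partial x_i>0$ for all $i$ and all $s<T$.

Unless stated otherwise, we regard $U_s$ as a function of $\eta=1/x$. For a vector $\gamma$ and a matrix $C$, define

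$$
R_i^C(\eta)=\sum_jC_{ij}\frac{\eta_i^2}{\eta_j},\qquad
X(\gamma,C)=\sum_i\bigl(\gamma_i-R_i^C(\eta)\bigr)\frac{\partial}{\partial\eta_i}.
$$

The reciprocal $y=1/x$ of a solution satisfies $\dot y=\lambda-R^\kappa(y)$. Since $U_s$ is constant along solutions,

$$
\partial_sU_s=-X_sU_s,\qquad X_s=X(\lambda(s),\kappa(s)). \tag{B.2}
$$

### B.1 Behaviour at infinity

Let $\mathbb S=(\mathbb C\setminus(-\infty,0])^{\mathcal D}$.

**Proposition 1 (First-order expansion).** *Consider a regular system and a compact set $\Theta\subset\mathbb S$. For all small $r>0$, the function $\theta\mapsto U_0(r\theta)$ extends holomorphically to a neighbourhood of $\Theta$, and*

$$
U_0(r\theta)=c-r\,h\cdot\theta+O\bigl(r^2\log(1/r)\bigr) \tag{B.3}
$$

*uniformly on $\Theta$. Here $c$ and $h$ do not depend on $\Theta$, and every $h_i$ is positive.*

*Let $\alpha$ consist of the starting time $s$ and finitely many parameters on which the system depends analytically, with $\alpha=0$ the given case. Then $U_s(r\theta)$ is jointly holomorphic in $(\theta,\alpha)$, for $\alpha$ in a complex neighbourhood of zero independent of $r$. The expansion holds uniformly there, with holomorphic $c(\alpha)$ and $h(\alpha)$.*

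*Proof.* Enlarge $\Theta$ to contain a neighbourhood of the original set and a fixed ball of positive vectors. Put $\lambda^0=\lambda(0)$ at $\alpha=0$. By compactness there is $\varepsilon>0$ with

$$
|r\theta_i+t\lambda_i^0|\ge2\varepsilon(r+t)\qquad(r,t\ge0,\ \theta\in\Theta).
$$

Consider the convex set

$$
\mathcal B(r,t)=\{y:\ |y-r\theta-t\lambda^0|_\infty\le\varepsilon(r+t)\}.
$$

On it every $|y_i|$ is comparable with $r+t$. Writing $R=R^\kappa$, we obtain

$$
|R|\le C_0(r+t),\qquad |DR|\le C_0,\qquad |D^2R|\le C_0/(r+t). \tag{B.4}
$$

Evaluate the coefficients at time $s+t$, using their analytic extension from the first piece. Choose $t_0>0$ inside that piece, and a neighbourhood of $\alpha=0$, so small that $|\lambda-\lambda^0|+C_0t_0\le\varepsilon$ on $[0,t_0]$ and $C_0t_0<1$. The map

$$
y\longmapsto r\theta+\int_0^t\bigl(\lambda-R(y)\bigr)
$$

is then a contraction, in the supremum norm, on the continuous paths with $y(t)\in\mathcal B(r,t)$ for $0\le t\le t_0$. This includes the case $r=0$. Its fixed point $y^r$ is holomorphic in $(\theta,\alpha)$, and $y^0$ does not depend on $\theta$.

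For $0\le u\le1$, the point $(1-u)y^0(t)+uy^r(t)$ lies in $\mathcal B(ur,t)$. Thus $\xi^r=(y^r-y^0)/r$ satisfies

$$
\dot\xi^r=-M^r\xi^r,\qquad \xi^r(0)=\theta,\qquad
M^r=\int_0^1DR\bigl((1-u)y^0+uy^r\bigr)\,du,
$$

with $|M^r|\le C_0$. Gronwall's inequality gives $|y^r-y^0|=O(r)$. By (B.4),

$$
|M^r(t)-DR(y^0(t))|=O\bigl(\min(1,r/t)\bigr).
$$

Let $\dot J=-DR(y^0)J$ with $J(0)=I$. A second use of Gronwall's inequality gives

$$
y^r(t_0)=y^0(t_0)+rJ(t_0)\theta+O\bigl(r^2\log(1/r)\bigr).
$$

At $\alpha=0$, the point $y^0(t_0)$ is real and positive. The function $U_{s+t_0}$ is analytic near that point, jointly with $\alpha$. The identity $U_s(r\theta)=U_{s+t_0}(y^r(t_0))$ now supplies the extension and the expansion. The constants $c$ and $h$ are determined by the fixed real ball, so they do not depend on $\Theta$.

Finally, at $\alpha=0$, continue $y^0$ and $J$ to time $T$. The chain rule gives

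$$
h_i=\sum_k\frac{(\partial_kK)(1/y^0(T))}{y_k^0(T)^2}\,J_{ki}(T).
$$

The matrix $-DR(y^0)$ is bounded and has off-diagonal entries $\kappa_{ij}(y_i^0/y_j^0)^2$. By the argument for (P), $J(T)$ is nonnegative and has the same zero entries as the Jacobian of $\Phi_{0,T}$. Since $\partial U_0/\partial x_i>0$, it follows that $h_i>0$. ∎

### B.2 Removing the unknown seeding transformation

The value $c$ in (B.3) is an endpoint of the real range of $U_0$, so a function of $U_0$ might be singular there. A second complex variable excludes this, in the manner of Hartogs extension.

**Proposition 2 (Analyticity at the endpoint).** *Let $U=U_0$ come from a regular system. Let $W$ be analytic on the positive orthant, with holomorphic extensions as in Proposition 1. Suppose $\nabla U\wedge\nabla W=0$ on the orthant. Then there are a function $\chi$ holomorphic near $c$ and a ball $B$ of positive vectors such that*

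$$
W(r\theta)=\chi(U(r\theta))
$$

*for $\theta\in B$ and all small $r>0$.*

*Proof.* Choose a positive vector $\theta^1$ with $h\cdot\theta^1=1$. Since $|\mathcal D|\ge2$ and all $h_i>0$, there is a real vector $\xi$ with no zero coordinate and $h\cdot\xi=0$. Put

$$
\theta(u)=u\theta^1+(1-u)\sqrt{-1}\,\xi.
$$

Then $h\cdot\theta(u)=u$, and $\theta(u)\in\mathbb S$ for $u$ in a complex neighbourhood of $[0,1]$. By (B.3),

$$
\psi_r(u)=\frac{c-U(r\theta(u))}{r}\longrightarrow u
$$

uniformly on such a neighbourhood. By Rouché's theorem, for small $r$ the map $\psi_r$ has a holomorphic inverse on a fixed smaller convex neighbourhood $\mathcal V$ of $[0,1]$. Fix such an $r$ with $\psi_r(1)\in\mathcal V$, and define

$$
\chi(c-ru)=W\bigl(r\theta(\psi_r^{-1}(u))\bigr),\qquad u\in\mathcal V.
$$

Near $r\theta^1$, the gradients of $U$ and $W$ are parallel and $\nabla U\ne0$. Hence $W$ is locally an analytic function of $U$. Restriction to the line $r\theta(u)$ shows that this function is $\chi$.

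Now take real $\theta$ near $\theta^1$ and $0<r_1\le r$. Monotonicity gives

$$
U(r_1\theta)\in[U(r\theta),c)\subset c-r\mathcal V.
$$

Both $W$ and $\chi\circ U$ are therefore analytic on this connected truncated cone. They agree on an open part of it, and hence throughout. ∎

### B.3 A commutator identity

Fix a ball $B$ with closure in the positive orthant. Call a function $W$ *tame* if, for some constant $c_W$ and vector $\ell_W$,

$$
\frac{W(r\theta)-c_W}{r}\longrightarrow\ell_W\cdot\theta\qquad(r\downarrow0),
$$

uniformly on $B$ together with all $\theta$-derivatives. In particular, $(\nabla W)(r\theta)\to\ell_W$.

Tame functions form a vector space that is preserved by each operator $\eta_i\partial_i$. By Proposition 1 and Cauchy's estimates, $U_s$ and all its $\alpha$-derivatives at $\alpha=0$ are tame. The same holds for $\chi(U_s)$ whenever $\chi$ is holomorphic near $c$.

**Proposition 3 (Rigidity of the generator).** *Let $X=X(\lambda,\kappa)$, where all $\lambda_i>0$ and the nonzero off-diagonal entries of $\kappa$ form a connected undirected graph. Let $Z=X(\gamma,C)$ be arbitrary. Suppose $W$, $XW$ and $ZW$ are tame, and no coordinate of $\ell_W$ vanishes. Then there is a constant $\mu$ with*

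$$
\gamma=\mu\lambda,\qquad C_{ij}=\mu\kappa_{ij}\quad(i\ne j).
$$

*Proof.* Since $R^\kappa(r\theta)$ and $R^C(r\theta)$ are $O(r)$,

$$
\bigl(X(ZW)-Z(XW)\bigr)(r\theta)\longrightarrow\lambda\cdot\ell_{ZW}-\gamma\cdot\ell_{XW}.
$$

This limit does not depend on $\theta$.

On the other hand, the commutator $[X,Z]$ is a vector field. Its $i$th coefficient is $\gamma\cdot\nabla R_i^\kappa-\lambda\cdot\nabla R_i^C$, plus a function homogeneous of degree one. The same limit therefore equals a constant plus

$$
\sum_{i\ne j}(\ell_W)_i\left[
2(\kappa_{ij}\gamma_i-C_{ij}\lambda_i)\frac{\theta_i}{\theta_j}
-(\kappa_{ij}\gamma_j-C_{ij}\lambda_j)\frac{\theta_i^2}{\theta_j^2}\right].
$$

The displayed monomials are distinct and nonconstant. Together with $1$, they are linearly independent on $B$. Hence

$$
\kappa_{ij}\gamma_i=C_{ij}\lambda_i,\qquad
\kappa_{ij}\gamma_j=C_{ij}\lambda_j\qquad(i\ne j).
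$$

Along each edge, $\gamma_i/\lambda_i=\gamma_j/\lambda_j$. Connectivity gives a common value $\mu$, and then $C_{ij}=\mu\kappa_{ij}$. ∎

### B.4 Removing one phase at a time

**Proposition 4 (Uniqueness of the reduced history).** *Consider two regular systems with $\kappa_{ii}=\kappa_{ii}'=0$. Suppose $\nabla U_0\wedge\nabla U_0'=0$ on a nonempty open set. Then their coefficients agree after a change of clock, until one of their final times is reached.*

*Proof.* Change the clock of each system so that $\sum_i\lambda_i=\sum_i\lambda_i'=1$. This preserves regularity. By analyticity, the gradients are parallel on the whole orthant.

Put $W=U_0'$. Proposition 2 gives $W=\chi(U_0)$ on a truncated cone, and we use its ball $B$ to define tameness. By Proposition 1, $W$ is tame and $\ell_W=-h'$ has no zero coordinate.

Define differential operators by

$$
P_0=I,\qquad P_{k+1}=\dot P_k-P_kX_s,
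$$

and define $P_k'$ in the same way. Every solution of (B.2) has $k$th time derivative given by $P_k$. Both $\chi(U_s)$ and $U_s'$ solve their respective versions of (B.2) with initial value $W$. Thus $P_kW$ and $P_k'W$, evaluated at $s=0$, are tame for every $k$. In particular, $X_0W$ is tame.

Write $X^{(k)}$ for the $k$th right derivative of $X_s$ at zero. The recursion shows that, at zero, $P_{k+1}$ equals $-X^{(k)}$ plus a universal noncommutative polynomial in $X^{(0)},\dots,X^{(k-1)}$.

Suppose the two systems have the same derivatives of every order below $k$, where $k\ge0$. Then

$$
Z=X'^{(k)}-X^{(k)}=P_{k+1}-P_{k+1}',
$$

so $ZW$ is tame. Also $Z=X(\gamma,C)$ with $\sum_i\gamma_i=0$ and $C_{ii}=0$. Proposition 3 gives $Z=\mu X_0$, and summing the constant coefficients gives $\mu=0$. By induction, all right derivatives agree. The coefficients are analytic on their first pieces, so they agree on an interval to the right of zero.

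Let $s_*$ be the supremum of the times up to which the coefficients agree, and suppose $s_*<\min(T,T')$. The two flows from $0$ to $s_*$ are the same local diffeomorphism. Hence $U_{s_*}$ and $U_{s_*}'$ have parallel gradients on an open set. The systems starting at $s_*$ are regular, so the preceding argument extends the agreement beyond $s_*$. This is a contradiction. ∎

## Appendix C. From the reduced system to the genealogy

*Proof of Theorem 1.*

**Step 1: reduction.** Put

$$
g_i(t)=\rho_i\exp\int_0^ta_i,\qquad
\lambda_i=b_ig_i,\qquad
\kappa_{ij}=q_{ij}g_j/g_i\quad(i\ne j).
$$

By (A.1), $w=v/g$ satisfies

$$
\dot w_i=\sum_{j\ne i}\kappa_{ij}w_j-\lambda_iw_i^2,\qquad w(0)=z. \tag{C.1}
$$

The terminal coordinates of $w$ are constant. Fix them at $\zeta\in(0,1)^{\mathcal N}$, and let $f(t)\ge0$ be the solution whose dividing coordinates start at zero. For $i\in\mathcal D$, write

$$
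e_i(t)=\exp\Bigl(-2\int_0^t\lambda_if_i\Bigr),\qquad w_i=f_i+e_ix_i.
$$

Then $x(0)=z_{\mathcal D}$, and $x$ solves (B.1) with zero diagonal and coefficients

$$
\lambda_i^\zeta=\lambda_ie_i,\qquad \kappa_{ij}^\zeta=\kappa_{ij}e_j/e_i.
$$

If there are no terminal types, then $f=0$ and $e=\mathbf 1$.

Let $K^\zeta$ be the function $K(g(T)w(T))$, regarded as a function of $x(T)$. By (A1)–(A4) and (P), the resulting reduced system is regular. By (A.2), $G$ equals $L\circ U_0$ on this slice. Since $G=G'$, the gradients of $U_0$ and $U_0'$ are parallel, and Proposition 4 applies for every $\zeta$.

**Step 2: a common clock.** The positive function

$$
\omega=\sum_{\substack{i,j\in\mathcal D\\i\ne j}}\kappa_{ij}^\zeta\frac{\lambda_i^\zeta}{\lambda_j^\zeta}
=\sum_{\substack{i,j\in\mathcal D\\i\ne j}}q_{ij}\frac{b_i}{b_j}
$$

does not depend on $\zeta$. The change of clock from Proposition 4 must satisfy

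$$
\int_0^t\omega=\int_0^{\sigma(t)}\omega',
$$

so it does not depend on $\zeta$ either. Reparametrize both models so that $\omega=\omega'=1$. Then $\sigma(t)=t$, and the reduced coefficients agree on $[0,\min(T,T')]$ for every $\zeta$.

**Step 3: the rates.** Letting $\zeta\to0$ gives $\lambda_i=\lambda_i'$ and $\kappa_{ij}=\kappa_{ij}'$ for dividing $i,j$. For every $\zeta$ we then have $e=e'$, and hence $f=f'$. Subtracting the equations for $f_i$ and $f_i'$ gives

$$
\sum_{k\in\mathcal N}(\kappa_{ik}-\kappa_{ik}')\zeta_k=0.
$$

Thus all coefficients of (C.1) agree, and so do its solutions. Since $p=g\,w(\cdot\,;\mathbf 1)$,

$$
\hat b_i=\lambda_i\,w_i(t;\mathbf 1),\qquad
\hat q_{ij}=\kappa_{ij}\frac{w_j(t;\mathbf 1)}{w_i(t;\mathbf 1)}.
$$

This proves (i).

**Step 4: the seeding time.** Suppose both seedings are anchored and, without loss of generality, $T'<T$.

First suppose the primed model has independent founders. Then $K'^\zeta$ can be taken affine, and it is nonconstant by (A3). Removing the common flow on $[0,T']$ shows that $\nabla_xU_{T'}$ has a fixed direction on an open set, and hence on the orthant. But Proposition 1, applied at starting time $T'$, gives

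$$
\frac{\partial U_{T'}}{\partial x_i}\Big|_{x=1/(r\theta)}\sim r^2h_i\theta_i^2,\qquad h_i>0.
$$

Since $|\mathcal D|\ge2$, the direction depends on $\theta$. This is a contradiction.

Otherwise $S'$ is entire. Let $N$ be the population vector of the unprimed model at time $T'$. Equality of the count laws gives

$$
\mathbb E\prod_i\bigl(1-g_i(T')w_i\bigr)^{N_i}=S'\bigl(g'(T')w\bigr)
$$

on the open set of values $w=w(T';z)$ with $z\in(0,1)^d$. The generating function of $N$ is therefore entire. However, a dividing founder is present with positive probability. Its descendants that never switch form a single-type birth–death process with positive birth rate. After a positive time, their number has a nondegenerate geometric law conditional on being nonzero [15]. So $N$ cannot have all exponential moments, again a contradiction.

Hence $T=T'$.

**Step 5: the successful founders.** Founders succeed independently, so

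$$
\mathbb E\prod_i(1-u_i)^{\hat F_i}=S(p(T)u).
$$

At $u=w(T;z)/w(T;\mathbf 1)$, this equals $G(z)$. These values of $u$ are the same in both models and fill an open subset of $(0,1)^d$. Hence $\hat F$ and $\hat F'$ have the same law, which proves (ii).

By Section 3, (i) and (ii) determine the law of the genealogy. The converse holds because $Y$ counts the leaves of the genealogy by type. ∎

*Proof of Corollary 2.* Return to the original clocks. Steps 2 and 3 give

$$
\omega=\dot\sigma\,\omega',\qquad
b_ig_i=\dot\sigma\,b_i'g_i',\qquad
q_{ij}\frac{g_j}{g_i}=\dot\sigma\,q_{ij}'\frac{g_j'}{g_i'},
$$

with primed functions evaluated at $\sigma(t)$.

Take an interval on which both models have constant rates. The first identity makes $\dot\sigma$ constant there. The second then makes $g_i/g_i'$ constant for each dividing type. The third, applied to an incoming switch, does the same for each terminal type. These ratios are continuous across breakpoints, so they equal $\rho_i/\rho_i'$ throughout. Substitution and logarithmic differentiation give (3).

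If $\rho=\rho'$, equation (3) determines $b$, $q$ and $a$, and hence $\delta$. Also $g(T)=g'(T')$, so (A.2) gives $S=S'$ on an open set. If the rates are constant, $\sigma$ is linear, and $\sigma(T)=T'=T$ makes it the identity. ∎

## Appendix D. Estimation with an unknown founder number

*Proof of Theorem 3.* Put $U=U^{\vartheta_0}$, and define the smooth map

$$
\Gamma(\vartheta)=\nabla G\wedge\nabla U^\vartheta\in L^2([1/4,3/4]^d).
$$

At each point, $\nabla G$ is a nonzero multiple of $\nabla U$.

**The only zero of $\Gamma$ in $\mathcal P$ is $\vartheta_0$.** For independent founders, Steps 1–4 above and the derivation of (3) use only parallelism of the gradients. Thus $\Gamma(\vartheta)=0$ forces the rates to agree. Removing the common flow shows that the two vectors $\pi$ are parallel, and hence equal.

**The derivative of $\Gamma$ at $\vartheta_0$ is injective.** Use coordinates $\eta=1/v(0)$. Equation (A.1) is then a regular system with $K(v)=\pi\cdot v$ and generator $X=X(b,A)$, where $A_{ii}=a_i$ and $A_{ij}=q_{ij}$.

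Consider a direction in parameter space that is annihilated by the derivative of $\Gamma$. Let $W$, $Z$ and $\nu$ be the corresponding derivatives of $U$, $X$ and $\pi$. Here $\sum_i\nu_i=0$, and $\nu=0$ if $\pi$ is fixed. We have $\nabla U\wedge\nabla W=0$.

Proposition 2 gives $W=\chi(U)$ on a truncated cone, so every $X^kW$ is tame. By Proposition 1, every $X^kU$ and its parameter derivative are tame too. Taking $k=1,2$ and subtracting shows that

$$
ZU\quad\text{and}\quad(ZX+XZ)U
$$

are tame.

Proposition 3 gives $Z=\mu X+D$, where $D=\sum_i\Delta_i\eta_i\partial_i$ for some constants $\Delta_i$. Since

$$
(ZX+XZ)U=2\mu X^2U+2DXU+[X,D]U,
$$

the function $[X,D]U$ is tame. Direct calculation gives

$$
[X,D]=X(\gamma,C),\qquad \gamma_i=\Delta_ib_i,\qquad C_{ij}=A_{ij}(\Delta_j-\Delta_i).
$$

Apply Proposition 3 again. All $\Delta_i$ equal one constant $\Delta$, and $C_{ij}=\Delta q_{ij}$ for $i\ne j$. But equal $\Delta_i$ make $C=0$, and some $q_{ij}$ is positive. Hence $\Delta=0$ and $Z=\mu X$.

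Multiplying the generator by a constant is equivalent to multiplying $T$ by it. Therefore, as a function of $v=v(T)$,

$$
W=\mu T\sum_i\pi_i\bigl((Av)_i-b_iv_i^2\bigr)+\nu\cdot v.
$$

Its gradient

$$
\mu T\bigl(A^{\mathsf T}\pi-2(\pi_ib_iv_i)_i\bigr)+\nu
$$

must be parallel to $\pi$ on an open set.

If $\pi$ has at least two positive entries, varying one of the corresponding $v_i$ forces $\mu=0$. Otherwise $\pi$ is fixed and concentrated on one type $i$. Then $\nu=0$ and $\mu q_{ij}=0$ for all $j\ne i$, so (A3) gives $\mu=0$. In either case $\nu$ is parallel to $\pi$ and sums to zero, so $\nu=0$. Since also $Z=0$, the parameter direction is zero.

**The error bound.** The two properties just proved, together with compactness, give $c_1>0$ such that

$$
\|\Gamma(\vartheta)\|\ge c_1|\vartheta-\vartheta_0|\qquad(\vartheta\in\mathcal P).
$$

Let $\Gamma_n$ be the map obtained by replacing $G$ with $G_n$. Since $\vartheta_n$ minimizes $\|\Gamma_n\|$ and $\Gamma(\vartheta_0)=0$,

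$$
c_1|\vartheta_n-\vartheta_0|
\le2\sup_{\vartheta\in\mathcal P}\|\Gamma_n(\vartheta)-\Gamma(\vartheta)\|
\le C_1\|\nabla G_n-\nabla G\|.
$$

On $[1/4,3/4]^d$, the gradient of $\prod_j(1-z_j)^{Y_j}$ is bounded uniformly in $Y$. Hence $\mathbb E\|\nabla G_n-\nabla G\|^2=O(1/n)$, which completes the proof. ∎
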